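# The Price of a Fixed Basis in Multivariate Spatial Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For data sampled on a line, an oracle that selects wavelet coefficients comes within a factor $O(\log n)$ of an oracle that selects the partition for a piecewise polynomial fit. We determine what replaces this factor in dimension $d\ge2$, when the pieces are simplices and *any* orthonormal basis of $\mathbb R^n$ may be used.

On a regular grid of $n$ points, for signals bounded by $A\ge1$ times the noise level, the smallest factor is $\min(An^{1/2},n^{1-1/d})$, up to powers of $\log n$. The Fourier basis attains the first term and a wavelet basis the second. For a uniform random design the factor is $n^{1-1/d}$, again up to logarithms.

The obstruction is a single flat edge. In the plane, at a fixed signal-to-noise ratio, every orthonormal basis has ideal risk at least of order $n^{-1/2}$ on some straight edge. This holds for point samples and for averages against any fixed, compactly supported point spread function at the pixel scale. Haar wavelets attain this rate, so no orthogonal transform of such data achieves the faster rates of ridgelets and curvelets in the continuum.

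We also measure the value of redundancy. On the planar grid and for uniform random designs, the best dictionary of order $N$ vectors, $n\le N\le n^d$, used with norm-bounded coefficients, has factor $nN^{-1/d}$ up to logarithms.

**Keywords:** Aliasing; Curvelets; Geometric discrepancy; Ideal risk; Piecewise polynomials on triangulations; Thresholding.

## 1 Introduction

Consider observations

$$y_x=f(x)+\sigma z_x,\qquad x\in\mathcal X,$$

where $\mathcal X$ is a set of $n$ points in $[0,1]^d$, $d\ge2$, and the $z_x$ are independent standard normal variables. We regard $f$ as a vector in $\mathbb R^n$ and judge an estimate by its risk $R(\hat f,f)=n^{-1}E\|\hat f-f\|^2$.

Put $m=n^{1/d}$. The design is *separated* if its points are at least $c_0/m$ apart, for a fixed $c_0>0$. The main example is the *grid* $\{1/m,\dots,1\}^d$. In a *random design* the points are independent and uniform, and risks are conditional on them.

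### 1.1 Piecewise Polynomials with an Oracle

A *cell* is the set of design points in an intersection of at most $d+1$ half-spaces, for example in a simplex. Given a partition $\delta$ of $\mathcal X$ into cells, let $P_\delta$ be least squares fitting by a polynomial of degree at most $D$ on each cell. An oracle that supplies the best partition yields the ideal risk

$$\mathcal R(PP,f)=n^{-1}\min_\delta\{\|f-P_\delta f\|^2+\sigma^2\operatorname{rank}P_\delta\}.$$

There are only polynomially many cells, so penalized least squares comes within a factor $O(\log n)$ of this ideal (Birgé and Massart, 2001). It requires a search over partitions.

### 1.2 Selective Reconstruction in a Fixed Basis

It is much simpler to apply one orthogonal matrix $\mathcal W$ and keep some of the coefficients. With $\theta=\mathcal Wf$, the ideal risk of this scheme is

$$\mathcal R(\mathcal W,f)=n^{-1}\sum_i\min(\theta_i^2,\sigma^2).$$

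Donoho and Johnstone (1994) showed that thresholding has risk at most $(2\log n+1)\{\mathcal R(\mathcal W,f)+\sigma^2/n\}$. They also showed that in one dimension a wavelet basis satisfies $\mathcal R(\mathcal W,f)\le C\log n\;\mathcal R(PP,f)$ for every $f$. Together these facts make the search over partitions unnecessary.

The first fact holds in any dimension. Our subject is the second. Define the *price of a fixed basis* at signal-to-noise ratio $A\in[1,\infty]$ by

$$\Pi_n(A)=\inf_{\mathcal W}\ \sup_{\|f\|_\infty\le A\sigma}\frac{\mathcal R(\mathcal W,f)}{\mathcal R(PP,f)}.$$

The infimum is over all orthogonal matrices. They may depend on $A$ and on the design, and need not be localized or fast to apply.

Two bases play a special part. One is the real Fourier basis $\mathcal F$ of the grid. The other is a wavelet basis of the type introduced by Alpert (1993). Let $J$ be the least integer with $2^J\ge m$. For $j\le J$ let $V_j$ consist of the vectors that are polynomial of degree at most $D$ on each dyadic cube of side $2^{-j}$, and put $V_{J+1}=\mathbb R^n$. Take an orthonormal basis of $V_0$ and, for each cube of level $j\le J$, an orthonormal basis of the vectors in $V_{j+1}\ominus V_j$ supported on that cube. For $D=0$ this is a Haar basis.

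### 1.3 The Price on a Grid

We prove that on the grid, up to powers of $\log n$ and uniformly in $A\ge1$,

$$\Pi_n(A)\approx\min(An^{1/2},\,n^{1-1/d}).\tag{1}$$

The first term belongs to the Fourier basis and the second to wavelets. Thus the price is a power of $n$, and no basis improves on the better of these two by more than logarithms. In the plane $\Pi_n(A)\asymp n^{1/2}$, with no logarithmic gap.

### 1.4 Wavelets as the Best Basis for Sampled Edges

In the planar white noise model, wavelets are known to be a poor choice for images with edges. Their ideal risk is of order $n^{-1/2}$. Curvelets give nearly $n^{-2/3}$ for twice differentiable edges (Candès and Donoho, 2004), and orthonormal ridgelets give nearly $n^{-1}$ for a smoothly windowed straight edge (Donoho, 2000). These results prompted a search for digital counterparts, both orthogonal (Do and Vetterli, 2003) and mildly redundant (Candès, Demanet, Donoho and Ying, 2006).

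We show that, for pixel data at a fixed signal-to-noise ratio, *no orthogonal transform improves on the rate $n^{-1/2}$, even for one straight edge*. The pixels may be point values or averages against a fixed compactly supported kernel at the pixel scale. The bound holds for the oracle, for every coordinatewise estimator, and for soft thresholding in Parseval frames whose elements have norms bounded below.

The loss is not due to a lack of information. Half-planes cut out only $O(n^2)$ subsets of the design, so for point samples least squares recovers an edge of known height with risk $O(\sigma^2\log n/n)$.

### 1.5 What Redundancy Buys

On the planar grid and for random designs, we find that the best dictionary of order $N$ vectors, $n\le N\le n^d$, has price $nN^{-1/d}$ up to logarithms. Here the norm of the coefficients is restricted to a fixed multiple of $\|f\|$. Under that restriction, a polylogarithmic price requires about $n^d$ vectors, which is about the number of distinct half-spaces.

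### 1.6 Contents

Section 2 proves an inequality for a single vector and applies it to images. Section 3 establishes (1) and treats dictionaries and random designs. Section 4 discusses earlier work and limitations, and Section 5 collects the remaining proofs.

Constants $c,C>0$ depend only on $d,D,c_0$ and on parameters declared fixed. Throughout, $n$ exceeds such a constant.

## 2 Half-Spaces and a Single Vector

### 2.1 The Basic Inequality

Write $x=(u,v)$ with $u\in\mathbb R^{d-1}$, and put $t_b(x)=v-b\cdot u$. For $\omega=(a,b)$ let $h_\omega\in\mathbb R^n$ be the indicator of $\{x\in\mathcal X:t_b(x)\le a\}$. Let $\operatorname{Ave}$ denote the average over $\omega\in[-2d,2d]\times[-1,1]^{d-1}$.

**Theorem 1** *Let the design be separated. For every unit vector $\phi\in\mathbb R^n$ and every $0<\lambda\le1$,*

$$\operatorname{Ave}\,\min\{\langle\phi,h_\omega\rangle^2/\lambda^2,\,1\}\ \ge\ c(\log n)^{-7}\min(\lambda^{-1}n^{-1/2},\,n^{-1/d}).\tag{2}$$

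*When $d=2$ the logarithmic factor may be omitted.*

Since (2) holds for each vector separately, it can be summed over any basis.

### 2.2 Images

Let $d=2$, and let $\kappa$ be a compactly supported probability measure on $\mathbb R^2$. An image $F$ on $\mathbb R^2$ is recorded as

$$f(x)=\int F(x+z/m)\,\kappa(dz).\tag{3}$$

Point sampling and averaging over square pixels are special cases. Write $f_\omega$ for the record of the half-plane $\{t_b\le a\}$.

A *Parseval frame* is a family $(\phi_i)$ with $\sum\langle\phi_i,g\rangle^2=\|g\|^2$ for all $g$.

**Theorem 2** *Let $d=2$ and let the design be separated. Fix $\kappa$, $A\in(0,\infty)$ and $\gamma>0$. With $f=A\sigma f_\omega$, each of the following is at least $c\sigma^2n^{-1/2}$:*

*(i) $\operatorname{Ave}\mathcal R(\mathcal W,f)$, for any orthogonal $\mathcal W$;*

*(ii) $\operatorname{Ave}R(\hat f,f)$, where $\hat f=\sum\eta_i(\langle\phi_i,y\rangle)\phi_i$, for any orthonormal basis $(\phi_i)$ and any measurable functions $\eta_i$ not depending on $\omega$;*

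*(iii) the same average risk, for any Parseval frame with all $\|\phi_i\|\ge\gamma$, when the $\eta_i$ are soft threshold rules with arbitrary nonrandom thresholds not depending on $\omega$.*

**Corollary 1** *Under the same assumptions, fix $\sigma$. Consider a class of images $F_0+F_11_\Omega$, with $F_0,F_1$ uniformly bounded and uniformly Lipschitz, and with $\partial\Omega\cap[-1,2]^2$ covered by a bounded number of curves of bounded length. If the class contains all half-plane indicators of some fixed height, then*

$$\inf_{\mathcal W}\sup_F\mathcal R(\mathcal W,f)\asymp n^{-1/2},$$

*and the Haar basis attains this order.*

*Proof.* Theorem 2 gives the lower bound. At level $j$ of the Haar basis, $O(2^j)$ squares lie within $O(1/m)$ of the edge. The other squares carry $O(4^j)$ coefficients, of total energy $O(n4^{-j})$. Hence $n\mathcal R\le C\sum_{j\le J}\{2^j+\min(4^j,n4^{-j})\}\le Cn^{1/2}$. ∎

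### 2.3 Proof of Theorem 1

The plan is to combine nearby half-spaces into a thin oscillating slab, and then to correlate the slab coefficients of $\phi$ with a bounded function.

A *profile* is a function $\psi$ supported in $[-1,1]$, bounded by 1, whose moments of order less than $d$ vanish. For a width $w$ define

$$g_\omega(x)=\psi\Big(\frac{t_b(x)-a}{w}\Big),\qquad X_\phi(\omega)=\langle\phi,g_\omega\rangle .$$

The vector $g_\omega$ is supported on the slab $S(\omega,w)=\{x\in\mathcal X:|t_b(x)-a|\le w\}$. For a nonnegative vector $\zeta$, write $\zeta(S)=\sum_{x\in S}\zeta(x)$.

**Lemma 1** *Fix a smooth, compactly supported probability density $\beta$ on $\mathbb R^{d-1}$. For every profile and every $w\le1/m$,*

$$\Big|\iint X_\phi X_{\phi'}\,\beta(b)\,da\,db-w\|\psi\|_2^2\langle\phi,\phi'\rangle\Big|\le Cw(wm)^{d+1}\|\phi\|\|\phi'\|.$$

*In particular, the integral of $X_\phi^2$ over $\mathbb R\times[-1,1]^{d-1}$ is at most $Cw\|\phi\|^2$.*

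Let $G_1$ and $G_2$ be the parts of $[-1,1]^{d-1}$ where $b_1\le-1/4$ and $b_1\ge1/4$. Fix smooth probability densities $\beta_j$ supported in their interiors.

**Lemma 2** *Every $\phi$ can be written as $\phi_1+\phi_2$, with $|\phi_1|+|\phi_2|=|\phi|$, so that*

$$|\phi_j|\big(S(\omega,1/m)\big)\le Cm^{d/2-1}\|\phi\|\qquad\text{whenever }b\in G_j.$$

*Proof.* Let $S_j$ range over the finitely many sets $S(\omega,1/m)$ with $b\in G_j$. Transversality and separation give $|S_1\cap S_2|\le Cm^{d-2}$. By the minimax theorem,

$$\min_{\chi\in[0,1]^{\mathcal X}}\max_{S_1,S_2}\Big\{\sum_{S_1}\chi|\phi|+\sum_{S_2}(1-\chi)|\phi|\Big\}=\max\sum_x|\phi(x)|\min\{p_1(x),p_2(x)\}.$$

The maximum on the right is over independent random choices of $S_1,S_2$, with $p_j(x)=\operatorname{pr}(x\in S_j)$. The last sum is at most $\|\phi\|(\sum p_1p_2)^{1/2}=\|\phi\|(E|S_1\cap S_2|)^{1/2}$. Take $\phi_1=\chi\phi$. ∎

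The next lemma passes from slabs of width $1/m$ to much thinner ones. Lemmas 1 and 3 are proved in the Appendix.

**Lemma 3** *Let $0<\mu\le1\le K$ and $j\in\{1,2\}$. Suppose that $0\le\zeta\le2\mu$, $\|\zeta\|\le1$, and $\zeta(S(\omega,1/m))\le K$ whenever $b\in G_j$. For $q\ge C$ put $w=\mu/(qmK)$ and $Y(\omega)=\zeta(S(\omega,w))$. Then*

$$\iint Y^2\,1\{Y>C\mu\log n\}\,\beta_j(b)\,da\,db\le Cwq^{-1}\log n .$$

Now fix a nonzero profile that is a step function. Put $d\nu=(\beta_1+\beta_2)\,da\,db$, $X=X_\phi$ and

$$I=\int\min(X^2/\lambda^2,1)\,d\nu .$$

For almost every $\omega$, the vector $g_\omega$ is a fixed linear combination of finitely many $h_{(a+sw,b)}$ with $|s|\le1$. It vanishes for $|a|>d+w$. So the left side of (2) is at least $cI$.

Suppose that $\int Z^2d\nu\le Cw$ and $|Z|\le\Lambda$, where $\Lambda\ge\lambda$. Applying Cauchy–Schwarz separately on $\{|X|\le\lambda\}$ and on its complement gives

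$$\int XZ\,d\nu\le\lambda I^{1/2}\|Z\|_{L^2(\nu)}+\Lambda I^{1/2}\|X\|_{L^2(\nu)}\le C\Lambda(wI)^{1/2}.\tag{4}$$

Let $\phi'$ be the restriction of $\phi$ to a subset of $\mathcal X$. Split $\phi'=\phi_1+\phi_2$ by Lemma 2, and set $Z_0=X_{\phi_j}$ for $b\in G_j$. Lemma 1 gives $\int Z_0^2d\nu\le Cw$ and

$$\int XZ_0\,d\nu\ge w\|\psi\|_2^2\|\phi'\|^2-Cw(wm)^{d+1}.\tag{5}$$

*The plane.* By monotonicity it suffices to treat $\lambda=1$. Take $\phi'=\phi$ and $w=c_1/m$, with $c_1$ so small that (5) is at least $cw$. Lemma 2 gives $|Z_0|\le C$. So (4) applies with $Z=Z_0$, and

$$\int\min(X_\phi^2,1)\,d\nu\ge c/m.\tag{6}$$

*General dimension.* Coordinates of size at most $1/(2\sqrt n)$ carry at most a quarter of $\|\phi\|^2$. Hence for some dyadic $\tau\le1/2$ the vector $\phi'=\phi\,1\{\tau<|\phi|\le2\tau\}$ has $\|\phi'\|^2\ge c/\log n$. Also $\sum|\phi'|\le1/\tau$. Lemma 3 therefore applies to $\zeta=|\phi_j|$ with

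$$\mu=\max(\lambda,\tau),\qquad K=\min(Cm^{d/2-1},1/\tau),\qquad q=C_1\log^3n .$$

Use the width $w$ of that lemma, and let $Z=Z_0\,1\{|Z_0|\le C\mu\log n\}$. Since $|Z_0|\le Y$, the truncation changes the integral in (5) by at most $Cw(q^{-1}\log n)^{1/2}$. Moreover $wm\le1/q$. For $C_1$ large, $\int XZ\,d\nu\ge cw/\log n$, and (4) yields

$$I\ge\frac{cw}{\mu^2\log^4n}\ge\frac{c}{mK\mu\log^7n}.$$

Finally, $mK\mu\le C\lambda n^{1/2}$ if $\mu=\lambda$, and $mK\mu\le m$ if $\mu=\tau$. ∎

## 3 Piecewise Polynomials Outperform Every Basis

### 3.1 The Grid

**Theorem 3** *On the grid, for every $1\le A\le\infty$,*

$$c(\log n)^{-7}\min(An^{1/2},n^{1-1/d})\le\Pi_n(A)\le C\min\{An^{1/2}(\log n)^C,\ n^{1-1/d}\}.$$

*The two upper bounds are attained by the Fourier and wavelet bases respectively. The lower bound and the wavelet bound hold for every separated design. For such designs in the plane, $\Pi_n(A)\asymp n^{1/2}$.*

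*Proof.* For finite $A$ take $f=A\sigma h_\omega$. Two cells fit it exactly, so $\mathcal R(PP,f)\le C\sigma^2/n$. Summing (2) over the rows of $\mathcal W$, with $\lambda=1/A$, gives

$$\operatorname{Ave}\mathcal R(\mathcal W,f)\ge c\sigma^2(\log n)^{-7}\min(An^{-1/2},n^{-1/d}),$$

without the logarithm if $d=2$. This is the lower bound. The case $A=\infty$ follows by monotonicity.

For the upper bounds, let the oracle partition $\delta$ for $f$ have $L$ nonempty cells. Then

$$n\mathcal R(PP,f)\ge\|f-P_\delta f\|^2+\sigma^2L.$$

In the wavelet basis each cube carries at most $C$ vectors. Their coefficients for $P_\delta f$ vanish unless the cube meets a hyperplane bounding one of the cells. A hyperplane meets $O(2^{j(d-1)})$ cubes of level $j$, so $P_\delta f$ has at most $CLm^{d-1}$ nonzero coefficients. Keeping these gives

$$n\mathcal R(\mathcal W,f)\le\|f-P_\delta f\|^2+C\sigma^2Ln^{1-1/d}.$$

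For the Fourier basis we use a lemma proved in the Appendix.

**Lemma 4** *Every cell of the grid can be split into at most $C$ sets $E$ such that, for all polynomials $p$ of degree at most $D$,*

$$\|\mathcal F(p1_E)\|_1\le Cn^{1/2}(\log n)^C\Big(|E|^{-1}\sum_Ep^2\Big)^{1/2}.$$

Let $s$ be the least squares fit to $f$ on this refinement of $\delta$. Then $\|f-s\|\le\|f-P_\delta f\|$, and the root mean square of $s$ on each $E$ is at most $A\sigma$. Since $\min(\theta^2,\sigma^2)\le\sigma|\theta|$,

$$n\mathcal R(\mathcal F,f)\le2\|f-s\|^2+2\sigma\|\mathcal Fs\|_1\le2\|f-P_\delta f\|^2+C\sigma^2LAn^{1/2}(\log n)^C.\qquad∎$$

### 3.2 Dictionaries and Random Designs

Fix $M\ge1$. For a dictionary $\Phi=(\phi_i)$ of unit vectors, define

$$\mathcal R_M(\Phi,f)=n^{-1}\min_{\|\alpha\|\le M\|f\|}\Big\{\big\|f-\sum\alpha_i\phi_i\big\|^2+\sigma^2\#\{i:\alpha_i\ne0\}\Big\}.$$

The constraint excludes approximations that rely on massive cancellation. For an orthonormal basis, $\mathcal R_M$ is the ideal risk of Section 1.2.

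**Theorem 4** *Let the design be the planar grid, with $\ell_n=1$, or a random design in dimension $d\ge2$, with $\ell_n=\log^3n$. The following hold for all $n\le N\le n^d$, with probability at least $1-1/n$ in the random case.*

*(i) For every dictionary of at most $N$ unit vectors there is an $f$, equal to $\sigma$ times the indicator of a slab, such that*

$$\mathcal R_M(\Phi,f)\ge c\sigma^2N^{-1/d}/\ell_n,\qquad\mathcal R(PP,f)\le C\sigma^2/n.$$

*(ii) Some dictionary of at most $CN$ unit vectors satisfies, for all $f$ and $\sigma$,*

$$\mathcal R_M(\Phi,f)\le CnN^{-1/d}(\log n)^{d+1}\,\mathcal R(PP,f).$$

For example, on a pixel grid the rate $n^{-2/3}$ for $\mathcal R_M$ requires $N\ge cn^{4/3}$, even for images consisting of one straight bar.

*Proof.* Fix a nonzero Lipschitz profile $\psi$. The following lemma is proved in the Appendix.

**Lemma 5** *In the setting of Theorem 4, for each dyadic $w\in[n^{-2},1/(8m)]$ there is a set $G\subset[-1,1]^{d-1}$ of measure at least 1 with the following property. For all $\xi\in L^1\cap L^2(\mathbb R\times G)$,*

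$$\Big\|\int\xi(\omega)g_\omega\,d\omega\Big\|^2\le C_2\{nw^{d+1}\|\xi\|_2^2+\ell_n\|\xi\|_1^2\}.$$

In this proof, integrals are over $\mathbb R\times G$ and $\sigma=1$. Put $\lambda^2=2C_2\ell_n$, where we may take $C_2\ge1$. For a unit vector $\phi$ let $\xi=X_\phi1\{|X_\phi|>\lambda\}$ and $e=\|\xi\|_2^2$. Then $e=\langle\phi,\int\xi g_\omega\,d\omega\rangle$ and $\|\xi\|_1\le e/\lambda$. The lemma gives $e^2\le C_2nw^{d+1}e+e^2/2$, that is,

$$\int X_\phi^2\,1\{|X_\phi|>\lambda\}\,d\omega\le2C_2nw^{d+1}.\tag{7}$$

Choose an interval $T$ on which $\psi>0$, and let $s_\omega$ be the indicator of $\{x:(t_b(x)-a)/w\in T\}$. Put $r(\omega)=n\mathcal R_M(\Phi,s_\omega)$. Pairing the optimal approximation of $s_\omega$ with $g_\omega$ gives

$$\langle s_\omega,g_\omega\rangle\le r^{1/2}\|g_\omega\|+M\|s_\omega\|\Big(\lambda^2r+\sum_iX_{\phi_i}^21\{|X_{\phi_i}|>\lambda\}\Big)^{1/2}.$$

The integrals of $\langle s_\omega,g_\omega\rangle$, $\|s_\omega\|^2$ and $\|g_\omega\|^2$ are all of exact order $nw$. By Cauchy–Schwarz and (7),

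$$nw\le C\lambda^2\int r\,d\omega+CNnw^{d+1}.$$

Take $w$ to be a sufficiently small multiple of $N^{-1/d}$. Then $\int r\,d\omega\ge cnN^{-1/d}/\ell_n$. As $r=0$ for $|a|>d+1$, some $\omega$ has $r(\omega)$ at least of this order. Three cells fit $s_\omega$ exactly, which proves (i).

For (ii) we use the range searching theorem of Matoušek (1993). Given $n$ points in $\mathbb R^d$ and $n\le N\le n^d$, it provides $O(N)$ subsets such that every cell is a disjoint union of $O(nN^{-1/d}\log^{d+1}n)$ of them. Put into the dictionary an orthonormal basis for the polynomials on each subset. If the oracle partition has $L$ cells, then $P_\delta f$ is a combination of at most $CLnN^{-1/d}\log^{d+1}n$ mutually orthogonal dictionary vectors. Its coefficients have norm $\|P_\delta f\|\le\|f\|$. ∎

**Corollary 2** *For a random design, with probability at least $1-2/n$, every orthogonal $\mathcal W$ has $\mathcal R(\mathcal W,\sigma h_\omega)\ge c\sigma^2n^{-1/d}/\log^3n$ for some $\omega$, and for all $A\ge1$*

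$$cn^{1-1/d}/\log^3n\le\Pi_n(A)\le Cn^{1-1/d}\log n.$$

*The wavelet basis attains the upper bound.*

*Proof.* Take $N=n$ in Theorem 4, and note that a slab is the difference of two half-spaces. With probability at least $1-1/n$, every cube of level $J$ holds $O(\log n)$ points. The wavelet count in Theorem 3 then grows by at most this factor. ∎

So the advantage of the Fourier basis for $d\ge3$ depends on the regularity of the grid.

## 4 Discussion

### 4.1 Comparison with the Continuum

Aliasing offers an interpretation of Theorem 2. In the continuum, each frequency is associated with one edge orientation, and directional systems exploit this. After sampling, many orientations share each frequency, and one basis cannot serve them all.

Rates for directional frames in the continuum are studied by Grohs, Keiper, Kutyniok and Schäfer (2016). Schäfer (2016) proves limitations for that family of frames. Our bounds concern sampled data and arbitrary systems.

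### 4.2 Other Lower Bounds

The classical lower bounds valid for all orthonormal bases place a large hypercube inside the function class (Kashin, 1985; Donoho, 1993). Such a hypercube obstructs every estimator, so it cannot separate thresholding from partition search.

Korostelev and Tsybakov (1993) identify a barrier of order $n^{-1/d}$ for edge recovery on regular grids. It too applies to all estimators, and it reflects ignorance of the image between design points. In our setting the loss is measured at the design points, and other estimators attain a nearly parametric rate on the test signals. Wedgelets (Donoho, 1999) are an example of an edge-adapted method based on partition search.

### 4.3 Relation to Discrepancy and Range Searching

Without the truncation, a lower bound for $\operatorname{Ave}\langle\phi,h_\omega\rangle^2$ is a discrepancy inequality of the kind proved by Alexander (1990) and by Chazelle, Matoušek and Sharir (1995). Lemma 1 belongs to that circle of ideas. A mean square bound says nothing about sparsity, because the mean square could come from rare, large coefficients. Theorem 1 limits how far this can happen.

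Several tools are adapted from elsewhere. Lemma 2 is a geometric form of the row and column decomposition associated with Varopoulos (1974). Lemma 3 uses the high–low method of Guth, Solomon and Wang (2019). Lemma 4 is related to the logarithmic Lebesgue constants of polyhedra. The random case of Lemma 5 is a one-sided restricted isometry bound in the spirit of Rudelson and Vershynin (2008), which we prove by the sampling argument of Schapire, Freund, Bartlett and Lee (1998).

The expression $nN^{-1/d}$ is familiar from Chazelle's (1989) lower bound for range searching, which concerns exact representation without subtraction. Theorem 4(i) allows arbitrary real vectors, signed coefficients and approximation error, subject to the norm constraint.

### 4.4 Limitations

The constant in Theorem 2 may be small under heavy blur or strong noise. The theorem does not cover band-limited acquisition or a signal-to-noise ratio tending to zero, and it leaves room for useful constant-factor gains. Bases selected from the responses are outside our scope.

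We have not determined the best powers of $\log n$, the value of redundancy on grids with $d\ge3$, or whether Theorem 4(i) holds without the norm constraint.

## 5 Appendix: Proofs

### 5.1 Lemma 1

The autocorrelation $\rho$ of $\psi$ is bounded by 2, is supported in $[-2,2]$, and has vanishing moments of order less than $d$. We claim that

$$\Big|\int\rho(V-b\cdot U)\beta(b)\,db\Big|\le C(1+|U|+|V|)^{-d-1}.\tag{8}$$

The integral is bounded, and it vanishes unless $|V|\le2+C|U|$. So we may assume that $|U|\ge1$ and $|V|\le C|U|$. Let $\tilde\beta$ be the density of $b\cdot U/|U|$. Its derivatives are bounded uniformly in $U$. The integral equals

$$|U|^{-1}\int\rho(s)\,\tilde\beta\{(V-s)/|U|\}\,ds,$$

and Taylor expansion in $s$ bounds this by $C|U|^{-d-1}$. This proves (8).

The bilinear form in the lemma has matrix entries $w\int\rho(V-b\cdot U)\beta(b)\,db$, where $(U,V)=(x-x')/w$. The diagonal entries equal $w\|\psi\|_2^2$. By (8) and separation, the other entries in a row have absolute sum at most $Cw(wm)^{d+1}$. Schur's test completes the proof. For the last assertion, choose $\beta$ bounded below on $[-1,1]^{d-1}$. ∎

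### 5.2 Lemma 3

Put $\bar w=qw=\mu/(mK)\le1/m$. For a set $Q$ write $\zeta_Q=\zeta1_Q$ and $\bar Y_Q(\omega)=\zeta_Q(S(\omega,\bar w))$.

*Step 1: wider slabs.* We show that, for a constant $C_3$,

$$\int_{\mathbb R\times G_j}\bar Y_Q^2\,1\{\bar Y_Q>C_3\mu\}\,d\omega\le C\bar w\|\zeta_Q\|^2.\tag{9}$$

Let $\pi_k$ be the $L^2$ projection of $1_{[-\bar w,\bar w]}$ onto polynomials of degree less than $d$ on $[-2^k\bar w,2^k\bar w]$, extended by zero. Then $\pi_0=1_{[-\bar w,\bar w]}$ and $|\pi_k|\le C2^{-k}$. All the $\pi_k$ have the same moments of order less than $d$.

Choose $k^*$ with $1/(2m)<2^{k^*}\bar w\le1/m$, and write

$$\pi_0=\pi_{k^*}+\sum_{k<k^*}(\pi_k-\pi_{k+1}).$$

The first term contributes at most $C2^{-k^*}K\le C_3\mu/2$ to $\bar Y_Q$. The $k$th difference is $C2^{-k}$ times a profile at width $2^{k+1}\bar w$. By Lemma 1 its contribution has $L^2$ norm at most $C2^{-k/2}\bar w^{1/2}\|\zeta_Q\|$. Where $\bar Y_Q>C_3\mu$, the differences supply at least half of $\bar Y_Q$. Summing the geometric series gives (9).

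*Step 2: pairs of points.* Let $r$ run over the $O(\log n)$ values $2^kc_0/m\le\sqrt d$, $k\ge0$. For each $r$, tile space by cubes of side $r$, and let $Q$ run over their $2r$-neighbourhoods. These have bounded overlap. Call $Q$ *heavy* at $\omega$ if $\zeta_Q(S(\omega,w))>C_3\mu$, and put

$$P_Q(\omega)=\sum_{x,x'\in Q\cap S(\omega,w),\ |x-x'|\ge r}\zeta(x)\zeta(x').$$

Expand $Y^2$ as a sum over pairs. The diagonal contributes at most $2\mu Y$. Assign a pair with $r\le|x-x'|<2r$ to the neighbourhood $Q$ of the cube containing $x$. For each $r$, the pairs assigned to sets that are not heavy contribute at most $C_3\mu Y$. Therefore

$$Y^2\le C_4\mu(\log n)Y+P,\qquad P=\sum_{r,Q}1\{Q\text{ heavy}\}P_Q .$$

Where $Y>2C_4\mu\log n$ we have $Y^2\le2P$. So it remains to bound the integral of $P$.

*Step 3: comparison of widths.* Fix $Q$, with centre $z$. Use coordinates $(a-t_b(z),b)$, which preserve measure. Partition the parameter space into boxes $\Gamma$ of side $\epsilon\bar w$ in the first coordinate and $\epsilon\bar w/r$ in the others.

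For a small constant $\epsilon$, the boxes that meet $\mathbb R\times\operatorname{supp}\beta_j$ lie in $\mathbb R\times G_j$, and

$$Q\cap S(\omega,w)\subset S(\omega',\bar w)\qquad\text{for all }\omega,\omega'\in\Gamma.\tag{10}$$

Suppose that $x,x'\in S(\omega,w)$ and $|x-x'|\ge r$. Then $|t_b(x-x')|\le2w$. Since $w\le r/(c_0q)$ and $q$ is large, this forces $|u-u'|\ge cr$. So $b$ is confined to a strip of width $Cw/r$, and, given $b$, the value of $a$ is confined to an interval of length $2w$.

A given pair thus enters $P_Q$ on at most a fraction $Cq^{-2}$ of $\Gamma$. With (10) this gives

$$\int_\Gamma P_Q\,d\omega\le Cq^{-2}\int_\Gamma\bar Y_Q^2\,d\omega .$$

If $Q$ is heavy somewhere in $\Gamma$, then $\bar Y_Q>C_3\mu$ throughout $\Gamma$, again by (10). By (9), the contribution of $Q$ to $\int P\beta_j\,d\omega$ is at most

$$Cq^{-2}\bar w\|\zeta_Q\|^2=Cwq^{-1}\|\zeta_Q\|^2.$$

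Sum over $Q$ and $r$. ∎

### 5.3 Theorem 2

Take $\sigma=1$, and integrate over $\mathbb R\times[-1,1]$. For a Parseval frame put

$$\mathcal E(g)=\sum_i\min(\langle\phi_i,g\rangle^2,\|\phi_i\|^2).$$

Then $\mathcal E^{1/2}$ is subadditive, $\mathcal E(g)\le\|g\|^2$, and $\mathcal E(tg)\le\max(1,t^2)\mathcal E(g)$. Since $\sum\|\phi_i\|^2=n$, inequality (6) gives $\int\mathcal E(g_\omega)\,d\omega\ge cm$, where $w=c_1/m$.

Let $\omega^+=(a+1/m,b)$ and $\Delta_\omega=f_{\omega^+}-f_\omega$. By (3),

$$\Delta_\omega(x)=k_b\{m(t_b(x)-a)\},\qquad k_b(s)=\kappa\{z:0<s+t_b(z)\le1\}.$$

The function $k_b$ is bounded, has compact support and integrates to 1. Its Fourier transform is therefore analytic and nonzero almost everywhere, so its translates span a dense subspace of $L^2(\mathbb R)$.

Also $b\mapsto k_b$ is continuous in $L^2$. By compactness, for each $\epsilon>0$ and each $b\in[-1,1]$, the function $\psi(\cdot/c_1)$ is within $\epsilon$ of a finite combination of translates of $k_b$, with coefficients and shifts taken from a finite list independent of $b$. Translating in $a$,

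$$\int\mathcal E(g_\omega)\,d\omega\le C_\epsilon\int\mathcal E(\Delta_\omega)\,d\omega+C\epsilon^2m .$$

Choose $\epsilon$ small. Then

$$\int\mathcal E(\Delta_\omega)\,d\omega\ge cm,\qquad\int\|\Delta_\omega\|^2\,d\omega\le Cm,\tag{11}$$

where the second bound follows by direct integration. Also $\Delta_\omega=0$ for $|a|>3$. Part (i) follows because $\mathcal E(\Delta_\omega)\le2\mathcal E(f_\omega)+2\mathcal E(f_{\omega^+})$.

For the other parts, let $r(\omega)$ be the sum of $E\|\hat f-f\|^2$ over the two signals $f=Af_\omega$ and $f=Af_{\omega^+}$. Put $\Delta_i=\langle\phi_i,\Delta_\omega\rangle$. We must show that $\int r\,d\omega\ge cm$.

*Part (ii).* For any $K>0$,

$$\mathcal E(\Delta_\omega)\le\sum\Delta_i^21\{|\Delta_i|\le K\}+K^{-2}\|\Delta_\omega\|^2.$$

Fix $K$ so large that, by (11), the first term has integral at least $cm$. For two normal densities $p,p'$ with unit variance and means $\theta,\theta'$, the two mean squared errors of any estimator sum to at least $\frac12(\theta-\theta')^2\int\min(p,p')$. When $|\theta-\theta'|\le AK$ this is at least $c(\theta-\theta')^2$. Apply this in each coordinate.

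*Part (iii).* Let $p_i(\theta)$ be the probability that $\langle\phi_i,y\rangle$ exceeds its threshold in absolute value when its mean is $\theta$. It is nondecreasing in $|\theta|$, and it is the derivative of $E\eta_i$ with respect to $\theta$.

Project $\hat f$ onto linear functions of the noise. By Gaussian integration by parts, the total variance of $\hat f$ is at least

$$\Big\|\sum p_i\phi_i\phi_i^T\Big\|_{\rm HS}^2=\sum_{i,k}p_ip_k\langle\phi_i,\phi_k\rangle^2\ge\gamma^4\sum p_i^2.$$

So the set $B$ of indices with $p_i\ge1/2$ at either signal has at most $4\gamma^{-4}r$ elements.

Each function $\theta\mapsto\theta-E\eta_i$ is nondecreasing. For $i\notin B$ its slope is at least $1/2$ between the two signals. Let $e$ and $e^+$ be the values of $f-E\hat f$ at these signals. Then

$$\tfrac A2\sum_{i\notin B}\Delta_i^2\le\langle e^+-e,\Delta_\omega\rangle\le(2r)^{1/2}\|\Delta_\omega\|.$$

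Hence $\mathcal E(\Delta_\omega)\le Cr+Cr^{1/2}\|\Delta_\omega\|$. Integrate, and use Cauchy–Schwarz and (11). ∎

### 5.4 Lemma 4

Rescale the grid to $\{1,\dots,m\}^d$. Let $\|g\|_*$ be the sum of the moduli of the coefficients of $g$ in the characters $e^{2\pi ik\cdot x/m}$. This norm is submultiplicative, and $\|\mathcal Fg\|_1\le Cn^{1/2}\|g\|_*$.

*Half-spaces.* If a half-space cuts out a subset $H$ of the grid, then the system

$$k\cdot x\le t\ \text{ on }H,\qquad k\cdot x\ge t+1\ \text{ off }H$$

is feasible. Cramer's rule, applied to a basic solution, gives an integer solution with $|k|\le m^C$. So $1_H$ is the indicator of an integer interval of length at most $m^C$, evaluated at $k\cdot x$. Hence

$$1_H(x)=\int_0^1\mathcal D(s)e^{2\pi is\,k\cdot x}\,ds,$$

where $\mathcal D$ is a modulated Dirichlet kernel and $\int|\mathcal D|\le C\log n$. Summing geometric series shows that an exponential of any real frequency has $\|\cdot\|_*\le C\log^dn$. Thus $\|1_H\|_*\le C\log^{d+1}n$.

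*Splitting a cell.* A cell $E$ consists of all the integer points in its convex hull. Work in its affine hull, of dimension $k$, with the induced lattice. The *lattice width* of a convex body is the least length of its image under a nonconstant affine function that takes integer values on the lattice.

If the hull of $E$ has lattice width at most a large constant $C_5$, slice $E$ into at most $C_5+1$ sets of lower dimension, and repeat. This leaves boundedly many sets. Each is cut out of the grid by boundedly many half-spaces, and each is a single point or has lattice width greater than $C_5$. For single points the lemma is immediate.

For any other piece $E$, use John's theorem to choose affine coordinates in which its hull lies between the centred balls of radii $1/k$ and 1. The flatness theorem states that a convex body containing no lattice point has lattice width bounded in terms of the dimension (see Kannan and Lovász, 1988). So every ball of radius $C/C_5$ contains a lattice point.

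Suppose that the largest coefficient of $p$ in these coordinates has modulus 1. By compactness, $|p|\ge c$ on some ball of radius $c$ inside the hull. If $C_5$ is large, comparison of volumes of Voronoi cells shows that this ball contains at least $c|E|$ points of $E$. By homogeneity, the coefficients of any $p$ are at most $C(|E|^{-1}\sum_Ep^2)^{1/2}$.

Finally, extend each coordinate to an affine function $l$ on $\mathbb R^d$. On $E$ it equals $\int_{-1}^11\{l>t\}\,dt-1$, and this function has $\|\cdot\|_*\le C\log^{d+1}n$. Submultiplicativity proves the lemma. ∎

### 5.5 Lemma 5: the Planar Grid

Put $\epsilon=wm\le1/8$. Let $G$ consist of those $b\in[-1,1]$ for which

$$\operatorname{dist}(kb,\mathbb Z)>2\epsilon\qquad\text{for all integers }1\le k\le1/(8\epsilon).$$

Each $k$ excludes measure $8\epsilon$, so $G$ has measure at least 1.

Divide the slopes into intervals $T$ of length $\epsilon^2$. Let $F_T$ be the part of $\int\xi g_\omega\,d\omega$ that comes from $b\in T$.

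Two grid points in a slab $S(\omega,w)$ with slope in $G$ are more than $1/(8\epsilon)$ columns apart. Two such slabs whose slopes differ by at least $\epsilon^2$ can share points only within a range of $4/\epsilon$ columns. They therefore share at most 33 points, and

$$\Big\|\sum_TF_T\Big\|^2\le3\sum_T\|F_T\|^2+33\|\xi\|_1^2.$$

If $T$ meets $G$, choose $b_0\in T\cap G$. Fix a smooth, compactly supported $\beta\ge1_{[-1,1]}$. By duality, $\|F_T\|^2$ is at most $\|\xi1_{b\in T}\|_2^2$ times the norm of the matrix with entries

$$\iint g_\omega(x)g_\omega(x')\,\beta\Big(\frac{b-b_0}{\epsilon^2}\Big)\,da\,db=w\epsilon^2\int\rho(V-bU)\beta(b)\,db .$$

Here $x-x'=(k,l)/m$, $U=\epsilon k$ and $V=(l-b_0k)/\epsilon$. Because $b_0\in G$, the points $(U,V)$ lie in a lattice whose nonzero vectors have length at least $1/8$. By (8) and Schur's test, the matrix has norm at most $Cw\epsilon^2=Cnw^3$. ∎

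### 5.6 Lemma 5: Random Designs

Take $G=[-1,1]^{d-1}$, and regard $F=\int\xi g_\omega\,d\omega$ as a function on the cube.

*The population norm.* Let $H\in L^2([0,1]^d)$. The function $a\mapsto\int Hg_\omega\,dx$ has a Fourier transform of modulus $w|\hat\psi(ws)||\hat H(-sb,s)|$. Plancherel's theorem and the substitution $b\mapsto-sb$ give

$$\int\Big(\int Hg_\omega\,dx\Big)^2d\omega\le w^{d+1}\sup_s\{|\hat\psi(s)|^2|s|^{1-d}\}\,\|H\|_2^2 .$$

The supremum is finite because of the vanishing moments. By duality,

$$\int F^2dx\le Cw^{d+1}\|\xi\|_2^2.\tag{12}$$

*The sample norm.* Let $\mathcal G$ be a nonrandom family of at most $n^C$ functions bounded by 1. We show that, with probability at least $1-1/n$, every $F$ in its convex hull satisfies

$$\sum_{x\in\mathcal X}F(x)^2\le C\Big(n\int F^2dx+\log^3n\Big).\tag{13}$$

For dyadic $t\in[n^{-1/2}/2,1]$ put $k=\lceil32t^{-2}\log2n\rceil$. A binomial variable exceeds twice its mean by more than $s$ with probability at most $e^{-s}$. By a union bound, with the stated probability, every such $t$ and every average $F'$ of $k$ members of $\mathcal G$ satisfy

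$$\#\{x\in\mathcal X:|F'(x)|>3t/4\}\le2n\operatorname{vol}\{|F'|>3t/4\}+Ct^{-2}\log^2n.$$

Given $F$, draw the $k$ members independently according to its convex weights. Hoeffding's inequality gives $\operatorname{pr}\{|F'(x)-F(x)|>t/4\}\le1/n$ for each $x$. Averaging over the draw,

$$\#\{x\in\mathcal X:|F(x)|>t\}\le2n\operatorname{vol}\{|F|>t/2\}+Ct^{-2}\log^2n.$$

Multiply by $t^2$ and sum over $t$ to obtain (13).

Apply this to the functions $\pm g_\omega$, for all the permitted dyadic $w$ and for $\omega$ in a net of mesh $n^{-4}$ in $[-d-1,d+1]\times G$. Outside this range $g_\omega=0$. Since $\psi$ is Lipschitz, $F/\|\xi\|_1$ is uniformly within $Cn^{-2}$ of the convex hull. Now (12) and (13) prove the lemma. ∎

## References

[1] ALEXANDER, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* **10**, 115–136.

[2] ALPERT, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**, 246–262.

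[3] BIRGÉ, L. & MASSART, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

[4] CANDÈS, E. J., DEMANET, L., DONOHO, D. L. & YING, L. (2006). Fast discrete curvelet transforms. *Multiscale Model. Simul.* **5**, 861–899.

[5] CANDÈS, E. J. & DONOHO, D. L. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* **57**, 219–266.

[6] CHAZELLE, B. (1989). Lower bounds on the complexity of polytope range searching. *J. Amer. Math. Soc.* **2**, 637–666.

[7] CHAZELLE, B., MATOUŠEK, J. & SHARIR, M. (1995). An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.* **13**, 363–381.

[8] DO, M. N. & VETTERLI, M. (2003). The finite ridgelet transform for image representation. *IEEE Trans. Image Process.* **12**, 16–28.

[9] DONOHO, D. L. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.* **1**, 100–115.

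[10] DONOHO, D. L. (1999). Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* **27**, 859–897.

[11] DONOHO, D. L. (2000). Orthonormal ridgelets and linear singularities. *SIAM J. Math. Anal.* **31**, 1062–1099.

[12] DONOHO, D. L. & JOHNSTONE, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

[13] GROHS, P., KEIPER, S., KUTYNIOK, G. & SCHÄFER, M. (2016). Cartoon approximation with α-curvelets. *J. Fourier Anal. Appl.* **22**. arXiv:1404.1043.

[14] GUTH, L., SOLOMON, N. & WANG, H. (2019). Incidence estimates for well spaced tubes. *Geom. Funct. Anal.* **29**, 1844–1863.

[15] KANNAN, R. & LOVÁSZ, L. (1988). Covering minima and lattice-point-free convex bodies. *Ann. Math.* **128**, 577–602.

[16] KASHIN, B. S. (1985). Approximation properties of complete orthonormal systems. *Trudy Mat. Inst. Steklov* **172**, 187–191.

[17] KOROSTELEV, A. P. & TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer, New York.

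[18] MATOUŠEK, J. (1993). Range searching with efficient hierarchical cuttings. *Discrete Comput. Geom.* **10**, 157–182.

[19] RUDELSON, M. & VERSHYNIN, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* **61**, 1025–1045.

[20] SCHÄFER, M. (2016). The role of α-scaling for cartoon approximation. arXiv:1612.01036.

[21] SCHAPIRE, R. E., FREUND, Y., BARTLETT, P. & LEE, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.* **26**, 1651–1686.

[22] VAROPOULOS, N. Th. (1974). On an inequality of von Neumann and an application of the metric theory of tensor products to operators theory. *J. Funct. Anal.* **16**, 83–100.
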